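# A CONDITIONAL GRADIENT METHOD FOR THE GLOBAL SOLUTION OF NONLINEAR TIME-LAG OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study nonconvex optimal control problems with finitely many additive lags in the state and the control, a compact control region, and data which are Lipschitz together with their state derivatives. A modified conditional gradient method, given an optimal solution of the relaxed state–adjoint system only at nodes about $\rho$ apart, comes within $O(\rho^2\log(1/\rho))$ of the global minimum in $O(\log(1/\rho))$ steps. No second order sufficient condition is assumed. For efficiently computable lags, this yields an $\varepsilon$-optimal control in time $\exp O(\varepsilon^{-\alpha})$ for every $\alpha>1/2$. If the lags have rational rank $d\ge2$ and satisfy a Diophantine condition, then $1/2$ can be replaced by $(d-1)/(2d+1)$. Under the exponential time hypothesis this exponent is best possible, provided that there are enough state and control variables and that the horizon is at least the sum of the two longest lags.

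## 1. Introduction

Algorithms for time-lag optimal control problems are developed in [5], [6], [13], [18], [20] and [21], among many other papers. For a linear system with a convex cost, the algorithm of [18] generates a minimizing sequence. For nonlinear problems, Wong and Teo [21] proved that any $L_\infty$-accumulation point of their conditional gradient algorithm satisfies a necessary condition for optimality. They regarded this weaker type of result as the best then available. The continuation method of [5] and the Galerkin approximations of [6] have their own convergence theorems, but these do not bound the work needed to come within $\varepsilon$ of the global minimum.

If the lags are commensurate, the reduction of Guinn [9] gives a non-delayed problem of fixed dimension, and dynamic programming takes time polynomial in $1/\varepsilon$. This reduction does not apply to incommensurate lags. Dynamic programming on the history of the system then has a state whose dimension grows with $1/\varepsilon$.

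In this paper we ask what a minimizing sequence costs for the problem of [21]. We keep its smoothness assumptions in the state and add Lipschitz dependence on time. There are three main results.

(i) Given an optimal relaxed state and adjoint at nodes about $\rho$ apart, a conditional gradient method recovers a control whose cost is within $O(\rho^2\log(1/\rho))$ of the global minimum. It can do so on any part of the time interval, using nearby nodes only (Theorem 4.1). This holds for all lags, with no assumption of convexity, uniqueness or regularity of the optimal control.

(ii) For efficiently computable lags, an $\varepsilon$-optimal control can be found in time $\exp O(\varepsilon^{-\alpha})$ for every $\alpha>1/2$ (Theorem 4.2). For Diophantine lags of rank $d\geq 2$, which include all algebraic lags of that rank, every $\alpha>(d-1)/(2d+1)$ will do (Theorem 5.1).

(iii) Under the exponential time hypothesis, no smaller exponent is possible for such lags, if the horizon and the dimensions are not too small (Theorem 6.1). Thus the exponent for the lags $1$ and $\sqrt2$ is exactly $1/5$.

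The main difficulty lies in (i). Oscillations of the control between the nodes interact with one another through the lags, and in general they change the cost by an amount of order $\rho$, however smooth the data. Theorem 3.1 shows that global optimality itself limits this interaction. As a result, nonconvexity on scales below $\rho$ is harmless, up to an error of order $\rho^2\log(1/\rho)$.

Theorem 3.1 may be viewed as a quantitative form of the condition of Goh [8], valid for time-lag systems and for measurable optimal controls. Its proof combines the rounding argument of [14] with a Riccati argument of the kind used for singular problems in [11]. Second order approximations without regularity of the optimal control were obtained by Veliov [19] for certain non-delayed systems affine in the control.

Section 5 uses nonserial dynamic programming [4], tilings as in [15], and the shifting technique of [1]. Measuring the complexity of a continuous control problem in terms of $1/\varepsilon$ follows [16]. The lower bound follows the plan of Marx [12], with a grid routing similar to those of [2] and [3].

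Our results concern worst-case complexity. The global algorithms search over nodal values, and we make no claim for their practical speed.

## 2. Statement of the problem, basic definitions and assumptions

Let $0=h_0<h_1<\dots<h_s<T$, and consider the system

$$\dot x(t)=\sum_{j=0}^s f^j\big(t-h_j,x(t-h_j),u(t-h_j)\big),\qquad t\in(0,T],\tag{1}$$

where $x\in R^n$, $u\in R^r$, $x(0)=x_0$, and $x=\phi$, $u=\gamma$ on $[-h_s,0)$. A control is admissible if it is measurable and takes values in $U$ on $[0,T]$. The problem (P) is to minimize

$$J(u)=g(x(T))+\int_0^T\sum_{j=0}^s f_0^j\big(t-h_j,x(t-h_j),u(t-h_j)\big)\,dt\tag{2}$$

over the admissible controls. We fix $n,r,T,U$, the lags and a constant $K$, and assume the following.

(Ai) $U$ is a compact subset of $\{|u|\le K\}$. A $\delta$-dense set of rational points of $U$ can be listed in time polynomial in $1/\delta$.

(Aii) The functions $f_i^j$ and $\partial f_i^j/\partial x$ $(i=0,\dots,n;\ j=0,\dots,s)$ are $K$-Lipschitz in $(t,x,u)$ for $|u|\le K$, and $|f_i^j(0,0,0)|\le K$.

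(Aiii) The functions $g$ and $\partial g/\partial x$ are $K$-Lipschitz, and $|g(0)|\le K$.

(Aiv) The functions $\phi$ and $\gamma$ are $K$-Lipschitz, and $|\phi|,|\gamma|,|x_0|\le K$.

(Av) The numbers $T$ and $h_j$ can be computed to $k$ binary places in time polynomial in $k$.

The computability requirements are used only in statements about running time.

DEFINITION 2.1. An algorithm *solves* (P) if, for all data satisfying (Aii)–(Aiv) and every small rational $\varepsilon>0$, it returns an admissible step function $u$ with $J(u)\le\inf J+\varepsilon$. The algorithm is a deterministic Turing machine. It may ask for the data and their state derivatives at rational points, and it pays $k$ for $k$ binary places.

DEFINITION 2.2. Let $\omega_1,\dots,\omega_d>0$ be a basis of the additive group generated by the lags. We call $d$ the *rank*. The lags are *Diophantine* if for each $\theta>0$ there is a $c>0$ such that

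$$|k_1\omega_1+\dots+k_d\omega_d|\ge c|k|^{-(d-1)-\theta}\qquad(0\ne k\in\mathbb Z^d).$$

This property passes to any rational basis of the span of the lags. It holds for almost all lags and, by Schmidt's theorem [17], for all algebraic lags.

Below, $C$ and $c$ denote positive constants which depend only on the fixed quantities and, where it occurs, on $\theta$. The same applies to $O(\cdot)$.

Adjoin the running cost to $x$ as a zeroth coordinate, and $f_0^j$ to $f^j$. Then $J=G(x(T))$, where $G$ is the zeroth coordinate plus $g$. The system becomes

$$x(t)=\xi(t)+\sum_{j=0}^sy^j(t-h_j),\qquad y^j(t)=\int_0^tf^j(\tau,x(\tau),u(\tau))\,d\tau,\tag{3}$$

where $y^j=0$ for $t\le0$. The Lipschitz function $\xi$ is obtained from the initial data by quadrature.

Let $\Delta>0$ be a mesh size and $V$ a finite $\Delta$-dense subset of $U$. Let $\mathcal M$ be the set of relaxed controls, that is, of measurable functions $\mu$ from $[0,T]$ to the probability vectors on $V$. Every function of $v\in V$ is extended linearly, so that $f^j(t,x,\mu)=\sum_v\mu_vf^j(t,x,v)$. No constant will depend on $V$.

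By weak\* compactness, $J$ attains its minimum $J^*$ over $\mathcal M$ at some $\mu^*$, with trajectory $x^*$. Gronwall's inequality applied to (3) gives the following standard facts.

(a) $J^*\le\inf_uJ(u)+C\Delta$.

(b) A relaxed control which is constant on mesh intervals of length at most $\Delta$ can be replaced by an ordinary step function, at an extra cost $O(\Delta)$. It suffices to use each $v$ for the fraction $\mu_v$ of each interval.

(c) Changing the lags in (3) by $O(\Delta)$, or decreasing $T$ by $O(\Delta)$, changes every cost by $O(\Delta)$.

The cost of a step function can be evaluated to within $\Delta$ in time polynomial in $1/\Delta$ and in the length of its description.

Consider a function $Z=(y^0,\dots,y^s,\psi)$, with the convention that $y^j=0$ for $t<0$ and $\psi=0$ for $t>T$. Let $x[Z]$ be given by the first formula in (3), and put

$$H(t,Z,v)=\sum_{j=0}^s\big\langle f^j(t,x[Z](t),v),\psi(t+h_j)\big\rangle,\qquad\Phi(t,Z,v)=(f^0,\dots,f^s,-H_x).$$

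Here the $f^j$ are evaluated at $(t,x[Z](t),v)$, and $H_x$ is the gradient with respect to their state argument. The function $H$ is the Hamiltonian of [21]. Both $H$ and $\Phi$ involve $Z$ only at the times $t+h$ with

$$h\in\mathcal H=\{0,\pm h_1,\dots,\pm h_s\}.$$

Let $Z^*$ consist of the functions $y^j$ belonging to $\mu^*$ and the adjoint $\psi$, which solves $\dot\psi=-H_x$ with $\psi(T)=-G_x(x^*(T))$. Then $\dot Z^*=\Phi(t,Z^*,\mu^*)$, and $Z^*$ is bounded and Lipschitz on $[0,T]$.

## 3. The second variation of the cost functional

The aim of this section is Theorem 3.1. The three lemmas are proved in the appendix.

A *variation* is a function $w=\mu-\mu^*$ with $\mu\in\mathcal M$. Define

$$E(w)=-\int_0^TH(t,Z^*,w(t))\,dt,\qquad m[w](t)=\Phi(t,Z^*,w(t)).$$

For a bounded measurable function $m=(c^0,\dots,c^s,b)$ vanishing outside $[0,T]$, let $M=(Y^0,\dots,Y^s,\beta)$ be its primitive with $M(0)=0$. Put

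$$Q(m)=\sum_{j=0}^s\int_0^T\langle b(t),Y^j(t-h_j)\rangle\,dt,\qquad\|M\|^2=\int_0^T|M|^2dt+\sum_{j=0}^s|M(T-h_j)|^2 .$$

LEMMA 3.1. *Let $\rho\ge0$. Suppose that a variation $w$ and a function $m$ vanish outside a set of measure $\sigma$, and that $|m-m[w]|\le C\rho$. Then*

$$J(\mu^*+w)-J^*=E(w)+Q(m)+O(\|M\|^2+\rho^2\sigma),\tag{4}$$

*and the trajectory of $\mu^*+w$ differs from $x^*$ by $O(\sup|M|+\rho)$.*

Apply (4) with $\rho=0$ to small multiples of $w$ restricted to an arbitrary measurable set. It follows that the integrand of $E(w)$, including the minus sign, is nonnegative almost everywhere. This is the maximum principle.

Now let $\rho>0$ be small and put $\Lambda=\log(1/\rho)$. Divide $[0,T]$ into closed intervals, called *cells*, whose lengths lie in $[\rho,2\rho]$. Their endpoints are called *nodes*, and we require every $T-h_j$ to be a node. Two cells $I,I'$ are *linked* if $I$ meets $I'+h$ for some $h\in\mathcal H$. Each cell is linked to a bounded number of cells.

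DEFINITION 3.1. A variation $w$ is *balanced* if $|\int_Im[w]\,dt|\le C_0\rho^2$ for every cell $I$. The constant $C_0$ is fixed in Section 4.

For balanced $w$, let $m^\circ[w]$ be obtained from $m[w]$ by subtracting its mean on each cell. Then $m^\circ[w]=m[w]+O(\rho)$. The primitive of $m^\circ[w]$ is $O(\rho)$ and vanishes at the nodes. For balanced $w$ and $w'$, define the symmetric bilinear expression

$$B(w,w')=\sum_{j=0}^s\int_0^T\Big(\langle b(t),Y'^j(t-h_j)\rangle+\langle b'(t),Y^j(t-h_j)\rangle\Big)dt,\tag{5}$$

where the unprimed and primed quantities come from $m^\circ[w]$ and $m^\circ[w']$. Thus $B(w,w)=2Q(m^\circ[w])$.

The obvious bound is $B=O(\rho)$. We improve it by means of the following lemma, which turns a one-sided bound for the area of all paths into a two-sided bound for small paths.

LEMMA 3.2. *Let $\Omega$ be a skew-symmetric matrix of bounded order, let $z_1,\dots,z_p$ be vectors, and let $\nu_k\ge0$, with $|\Omega|+\sum\nu_k\le C$. For $a\in R^p$ put*

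$$S_k(a)=\sum_{i\le k}a_iz_i,\qquad\mathcal A(a)=\sum_ka_k\langle z_k,\Omega S_{k-1}(a)\rangle .$$

*Suppose that $\mathcal A(a)+\sum_k\nu_k|S_k(a)|^2\ge-\Gamma$ for all $a\in[-1,1]^p$. If $a\in[-1,1]^p$ and $|z_k|,|S_k(a)|\le\varrho$ for all $k$, then*

$$|\mathcal A(a)|\le C\varrho\big((\Gamma\log4p)^{1/2}+\varrho\big).$$

THEOREM 3.1. *For all balanced variations $w,w'$ of a global minimizer $\mu^*$,*

$$|B(w,w')|\le C\rho\,\Lambda^{1/2}\big(E(w)+E(w')\big)^{1/2}+C\rho^2\Lambda .\tag{6}$$

PROOF. Let $10\lambda_0$ be the least distance between two elements of $\mathcal H$. Split $[0,T]$ into a bounded number of intervals of length at most $\lambda_0$, each a union of cells. By bilinearity and the maximum principle, we may assume that $w$ and $w'$ are supported in two such intervals $P$ and $P'$.

By (5), $B(w,w')=0$ unless $P$ meets $P'+h$ for some $h\in\mathcal H$. Fix such an $h$. Divide the interval $\Pi=P\cup(P'+h)$ into consecutive intervals $\Pi_1,\dots,\Pi_p$ of length at most $\rho^2$, where $p\le C\rho^{-2}$.

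For $a\in[-1,1]^{2p}$, let $\vartheta=a_{2k-1}$ on $\Pi_k$ and $\vartheta'=a_{2k}$ on $\Pi_k-h$. Put

$$w_a=\tfrac14(\vartheta w+\vartheta'w'),\qquad m_a=\tfrac14\big(\vartheta m^\circ[w]+\vartheta'm^\circ[w']\big).$$

Let $a^\pm=(1,\pm1,1,\pm1,\dots)$. The coefficients of $w$ and $w'$ in $w_{a^+}\pm w_a$ lie in $[0,\frac12]$, so both of these functions are variations. Apply (4) to them, with the functions $m_{a^+}\pm m_a$, and take the mean. Since $\mu^*$ is optimal and $\|M_{a^+}\|\le C\rho$, we obtain

$$0\le E(w_{a^+})+Q(m_{a^+})+Q(m_a)+C\|M_a\|^2+C\rho^2 .\tag{7}$$

We next express $Q(m_a)$ as an area. Consider the path

$$X(t)=\tfrac14\Big(\int_{-\infty}^t\vartheta m^\circ[w]\,d\tau,\ \int_{-\infty}^{t-h}\vartheta'm^\circ[w']\,d\tau\Big).$$

It is zero to the left of $\Pi$, and it equals a constant $X_\infty$ to the right of $\Pi$. The value $M_a(t)$ is the first half of $X(t)$ plus the second half of $X(t+h)$. Hence $Q(m_a)$ is a sum of boundedly many terms

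$$\int_\Pi\dot X_i(t)X_l(t+e)\,dt,\qquad e\in\{-h_j,\ h-h_j,\ -h-h_j\}.$$

If $e\ne0$, then $|e|\ge10\lambda_0$ exceeds the length of $\Pi$. So $X_l(t+e)$ is constant on $\Pi$, and the term is $O(|X_\infty|^2)$. The terms with $e=0$ add up to the integral of a constant bilinear form in $(\dot X,X)$, whose symmetric part also contributes $O(|X_\infty|^2)$. Therefore

$$Q(m_a)=\int_\Pi\langle\dot X,\Omega X\rangle\,dt+O(|X_\infty|^2),$$

where $\Omega$ is skew-symmetric, bounded and independent of $a$.

Let $z_{2k-1}=\frac14(\int_{\Pi_k}m^\circ[w],\,0)$ and $z_{2k}=\frac14(0,\,\int_{\Pi_k-h}m^\circ[w'])$. These vectors are $O(\rho^2)$. Moreover $X=S_{2k}(a)+O(\rho^2)$ on $\Pi_k$, and $X_\infty=S_{2p}(a)$. Each $\Pi_k$ contributes an error $O(\rho^4)$ to the area, so

$$Q(m_a)=\mathcal A(a)+O(|S_{2p}(a)|^2+\rho^2).\tag{8}$$

Similarly, $\|M_a\|^2\le\sum_k\nu_k|S_k(a)|^2+C\rho^2$ for some $\nu_k\ge0$ which have a bounded sum and do not depend on $a$.

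After enlarging the $\nu_k$, we see from (7) and (8) that the hypothesis of Lemma 3.2 holds with

$$\Gamma=E(w_{a^+})+|Q(m_{a^+})|+C\rho^2 .$$

Since $w$ and $w'$ are balanced, $S_k(a^\pm)=O(\rho)$ for all $k$. Lemma 3.2 and (8) give

$$|Q(m_{a^\pm})|\le C\rho(\Gamma\Lambda)^{1/2}+C\rho^2 .\tag{9}$$

In particular $|Q(m_{a^+})|\le\frac12\Gamma+C\rho^2\Lambda$, and so $\Gamma\le2E(w_{a^+})+C\rho^2\Lambda$. Finally,

$$B(w,w')=8\big(Q(m_{a^+})-Q(m_{a^-})\big),\qquad E(w_{a^+})=\tfrac14\big(E(w)+E(w')\big).$$

Thus (6) follows from (9). ∎

The error in (6) can be shared among the cells in a way that does not depend on the variations.

LEMMA 3.3. *There are numbers $\kappa(I)\ge0$, one for each cell, with $\sum_I\kappa(I)\le C\rho^2\Lambda$ and with the following property. If $w,w'$ are balanced and $w$ is supported in a set $\mathcal S$ of cells, then*

$$|B(w,w')|\le\tfrac14\big(E(w)+E(w')\big)+\sum_{I\in\mathcal S}\kappa(I).$$

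## 4. A conditional gradient algorithm

Take $\Delta=\rho^4$, and subdivide the cells into mesh intervals of length at most $\Delta$. Let $\mathcal S_0$ be any set of cells, and let $\mathcal S_{i+1}$ consist of the cells linked to a cell of $\mathcal S_i$. Fix an integer $N\ge1$.

The input of the algorithm is a set of *nodal data*, namely bounded vectors $\bar Z(t)$ at the nodes of the cells in $\mathcal S_{N+1}$. We call the data *correct* if $|\bar Z-Z^*|\le\rho^2$ at these nodes.

STEP 1. Extend $\bar Z$ to the cells of $\mathcal S_{N+1}$ by linear interpolation. For $I=[t',t'']\in\mathcal S_N$ and a relaxed control $\mu$ on $I$, put

$$Z_\mu(t)=\bar Z(t')+\int_{t'}^t\Phi(\tau,\bar Z,\mu(\tau))\,d\tau\qquad(t\in I).$$

Let $\mathcal M_I$ be the set of those $\mu$ which are constant on the mesh intervals and satisfy $|Z_\mu(t'')-\bar Z(t'')|_\infty\le C_1\rho^2$.

STEP 2. On every $I\in\mathcal S_N$, choose $\mu^0\in\mathcal M_I$. If some $\mathcal M_I$ is empty, reject the data. Set $i=1$.

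STEP 3. On every $I\in\mathcal S_{N-i}$, choose $\mu^i\in\mathcal M_I$ which maximizes, to within $\rho^3$,

$$\int_IH(t,Z_{\mu^{i-1}},\mu(t))\,dt .$$

STEP 4. If $i=N$, stop. Otherwise increase $i$ by one and go to Step 3.

REMARK 4.1. Step 3 is the direction-finding step of [21], applied to relaxed controls. We restrict it by a bounded number of linear inequalities on each cell, reconstruct the state and adjoint from the nodes, and take the unit step. Steps 2 and 3 are linear programs of size polynomial in $1/\rho$. Here and in Section 5, coefficients are computed to within $\Delta^3$, and the constants absorb these errors.

THEOREM 4.1. *Let $C_1$ be sufficiently large, and suppose that the nodal data are correct. Then the algorithm does not reject them. The control $\hat\mu$ which equals $\mu^N$ on $\mathcal S_0$ and $\mu^*$ elsewhere satisfies*

$$J(\hat\mu)-J^*\le C\Big(3^{-N}+\sum_{I\in\mathcal S_N}\big(\kappa(I)+\rho^3\big)\Big),\tag{10}$$

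*and its trajectory is within $C\rho$ of $x^*$. In particular, if $\mathcal S_0$ consists of all the cells and $3^{-N}\le\rho^2$, then*

$$J(\mu^N)\le J^*+C\rho^2\log(1/\rho).$$

PROOF. We have $\bar Z=Z^*+O(\rho)$ on $\mathcal S_{N+1}$. Hence, on $I=[t',t'']\in\mathcal S_N$,

$$Z_\mu(t)=Z^*(t)+\int_{t'}^tm[\mu-\mu^*]\,d\tau+O(\rho^2).\tag{11}$$

The integrands in Steps 1 and 3 are Lipschitz in time apart from boundedly many jumps on each cell. So replacing $\mu^*$ by its averages over the mesh intervals changes these integrals by $O(\rho^3)$. By (11), the averaged control belongs to $\mathcal M_I$ if $C_1$ is large. Thus the data are not rejected, and this control competes in Step 3.

Let $w^i=\mu^i-\mu^*$ on $\mathcal S_{N-i}$, and let $w^i=0$ elsewhere. By (11), $w^i$ is balanced for a suitable $C_0$, which we now fix. Let $\sigma$ be the total length of $\mathcal S_N$. Comparison with the averaged control gives

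$$-\int_0^TH(t,Z_{\mu^{i-1}},w^i(t))\,dt\le C\rho^2\sigma .\tag{12}$$

Let $(Y^0,\dots,Y^s,\beta)$ be the primitive of $m^\circ[w^{i-1}]$. By (11), it equals $Z_{\mu^{i-1}}-Z^*$ up to $O(\rho^2)$ on $\mathcal S_{N-i+1}$, and it is $O(\rho)$. So for $t$ in a cell of $\mathcal S_{N-i}$, Taylor's formula gives

$$H(t,Z_{\mu^{i-1}},v)=H(t,Z^*,v)+\sum_j\langle H_x(t,Z^*,v),Y^j(t-h_j)\rangle+\sum_j\langle f^j(t,x^*(t),v),\beta(t+h_j)\rangle+O(\rho^2).$$

Insert this in (12), and replace $m[w^i]$ by $m^\circ[w^i]$ at a cost $O(\rho^2\sigma)$. Integrating the last sum by parts and using (5), we obtain

$$E(w^i)+B(w^{i-1},w^i)\le C\rho^2\sigma .$$

Let $\Sigma$ denote the sum in (10), so that $\rho^2\sigma\le2\Sigma$. Lemma 3.3 now yields

$$E(w^i)\le\tfrac13E(w^{i-1})+C\Sigma .$$

Since $E(w^0)\le C$, it follows that $E(w^N)\le C(3^{-N}+\Sigma)$.

The primitive $M$ of $m^\circ[w^N]$ is $O(\rho)$, and it vanishes outside $\mathcal S_0$ and at every $T-h_j$. Hence $\|M\|^2\le C\rho^2\sigma$, and Lemma 3.1 gives

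$$J(\hat\mu)-J^*=E(w^N)+\tfrac12B(w^N,w^N)+O(\rho^2\sigma).$$

Another application of Lemma 3.3 proves (10). The bound for the trajectory is part of Lemma 3.1. ∎

THEOREM 4.2. *Under* (Ai)–(Av), *and with no arithmetic condition on the lags,* (P) *can be solved in time*

$$\exp O\big(\varepsilon^{-1/2}(\log(1/\varepsilon))^{3/2}\big).$$

PROOF. Take $1/\rho$ to be an integer, and use (c) to make $T$ and the lags multiples of $\Delta$. Let $\mathcal S_0$ consist of all the cells, and take $N=O(\Lambda)$ with $3^{-N}\le\rho^2$.

Run the algorithm on all bounded nodal data in a lattice of spacing $c\rho^2$. There are $\exp O(\Lambda/\rho)$ choices, and at least one is correct. Convert the outputs to ordinary controls by (b), evaluate their costs, and return the best. By (a) and Theorem 4.1, the error is $O(\rho^2\Lambda)$. Choosing $\rho$ of order $(\varepsilon/\log(1/\varepsilon))^{1/2}$ gives the result. ∎

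## 5. Combination with dynamic programming

Because Theorem 4.1 is local, nodal data are needed only near a small set which cuts the couplings created by the lags. Elsewhere we can use dynamic programming.

THEOREM 5.1. *Assume* (Ai)–(Av), *and let the lags be Diophantine of rank $d\ge2$. For every*

$$\alpha>\frac{d-1}{2d+1},$$

*the problem* (P) *can be solved in time $\exp O(\varepsilon^{-\alpha})$.*

PROOF. Fix a small $\theta>0$ and a large integer $L$. Put

$$D=d-1,\qquad\rho=L^{-d},\qquad\Delta=\rho^4,\qquad N=\lceil\log_3(1/\Delta)\rceil .$$

Write $h_j=\sum_ic_{ji}\omega_i$ with integers $c_{ji}$. Choose integers $a_i=\omega_i/\Delta+O(1)$, and put $l_j=\sum_ic_{ji}a_i$. By (c), we may replace $h_j$ by $l_j\Delta$ and $T$ by a multiple $k_T\Delta$. From now on $\mu^*$ and $\kappa$ refer to this problem.

Take all nodes to be multiples of $\Delta$. We call $[k\Delta,(k+1)\Delta]$ the *step* $k$.

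*An ordering of the steps.* Let $\mathcal G=\mathbb Z/a_1\mathbb Z$. Each residue in $\mathcal G$ belongs to a bounded number of steps. For $p=(p_2,\dots,p_d)\in\{0,\dots,L-1\}^D$, put $e(p)=\sum_{i\ge2}p_ia_i\in\mathcal G$.

By the Diophantine condition, the points $e(p)$ are at least $R=\lfloor cL^{-D-\theta}/\Delta\rfloor$ apart. The rounding of the $\omega_i$ changes their distances by only $O(L)$. Hence the points $e(p)+\tau$, $0\le\tau<R$, are distinct. They form a set $\mathcal T$ containing at least a fraction $cL^{-\theta}$ of $\mathcal G$.

By averaging, some translate of $\mathcal T$ covers at least this fraction of any given subset of $\mathcal G$. So a greedy choice covers $\mathcal G$ by translates $z_1+\mathcal T,\dots,z_q+\mathcal T$, where $q\le CL^\theta\log L$. We also allow all the $z_i$ to be shifted by a common $z\in\mathcal G$.

Give a step the *label* $(i,\tau)$ if $z_i+\mathcal T$ is the first translate containing its residue, and this residue is $z_i+e(p)+\tau$. Order the steps lexicographically by their labels, breaking ties arbitrarily. At most $CL^D$ steps have the same label. Every initial segment of the ordering is a union of at most $CqL^D$ intervals of integers.

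*The cut.* A pair $(k,j)$ with $j\ge1$ and $l_j\le k<k_T$ is *cut* if the steps $k$ and $k-l_j$ have different labels. Let $\mathcal S_0$ consist of the cells which contain the step $k-l_j$ of a cut pair.

Of the two steps of a cut pair, take one with the smaller index $i$, or either one if the indices agree. Its vector $p$ must lie within a bounded distance of the boundary of $\{0,\dots,L-1\}^D$. Otherwise the other step would have residue $z_i+e(p')+\tau$ for some $p'$ in the box, and hence the same label. The residues of the steps so chosen therefore lie in $CqL^{D-1}$ arcs of $R$ points each.

There are $O(N^s)$ distinct sums of at most $N+2$ elements of $\mathcal H$, and $N\rho\le CL^{-D}$. Consequently, the residues of all steps in $\mathcal S_{N+1}$ lie in $CqN^sL^{D-1}$ arcs of at most $CL^{-D}/\Delta$ points each. These arcs move rigidly with $z$.

Put $\sigma=qN^s/L$. Then $\mathcal S_{N+1}$ has total length $O(\sigma)$ and contains $O(\sigma/\rho)$ cells. Also, each cell belongs to $\mathcal S_{N+1}$ for only a fraction $O(\sigma)$ of the shifts $z$. By Lemma 3.3, some shift has

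$$\sum_{I\in\mathcal S_N}\kappa(I)\le C\sigma\rho^2\Lambda .$$

For this shift and for correct nodal data, Theorem 4.1 gives

$$J(\hat\mu)\le J^*+C(\Delta+\sigma\rho^2\Lambda).\tag{13}$$

*A finite problem.* For each shift $z$ and each choice of nodal data in a lattice of spacing $c\rho^2$, run the algorithm of Section 4. Write $\bar x=x[\bar Z]$.

Introduce unknowns $y_k=(y_k^0,\dots,y_k^s)$, $0\le k\le k_T$, with $y_0=0$. They range over a bounded part of the lattice of spacing $\Delta^2$. Put

$$X_k=\xi(k\Delta)+y_k^0+\sum_{j\ge1,\ l_j\le k}W_k^j .$$

If $(k,j)$ is not cut, then $W_k^j=y^j_{k-l_j}$. If it is cut, and $k'\Delta$ is the left node of the cell containing the step $k-l_j$, then

$$W_k^j=y_{k'}^j+\int_{k'\Delta}^{(k-l_j)\Delta}f^j(t,\bar x(t),\mu^N(t))\,dt .$$

Let $\chi_k=1$ if some pair $(k,j)$ is cut, and let $\chi_k=0$ otherwise. Then $\Delta\sum\chi_k\le C\sigma$.

For each step $k$, we require that there be a probability vector $\mu_k$ on $V$ with

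$$\big|y^j_{k+1}-y^j_k-\Delta f^j(k\Delta,X_k,\mu_k)\big|_\infty\le C_2\Delta(\Delta+\rho^2\chi_k)\qquad(j=0,\dots,s).\tag{14}$$

If the step lies in $\mathcal S_0$, we require in addition that

$$\mu_k=\mu^N(k\Delta+),\qquad|X_k-\bar x(k\Delta)|_\infty\le C_2\rho .\tag{15}$$

The finite problem is to minimize $G\big(\xi(T)+\sum_jy^j_{k_T-l_j}\big)$ subject to these requirements.

*Accuracy.* Suppose that the nodal data are correct. The trajectory $\hat x$ of $\hat\mu$ is within $C\rho$ of $\bar x$ on $\mathcal S_0$. Take for $y_k$ the rounded values of the functions $y^j$ of $\hat\mu$, and for $\mu_k$ the average of $\hat\mu$ over the step $k$. Then

$$X_k=\hat x(k\Delta)+O(\Delta^2+\rho^2\chi_k).$$

So (14) and (15) hold if $C_2$ is large, and the value of the finite problem is at most $J(\hat\mu)+C\Delta$.

Conversely, take any feasible point. Sum (14) from the left node of a cell in $\mathcal S_0$, and use (15). This shows that $W_k^j=y^j_{k-l_j}+O(\rho^2)$ for every cut pair.

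Let $y(t)$ belong to the relaxed step control $(\mu_k)$, and put $e_k=\max_{i\le k}|y_i-y(i\Delta)|$. By (3) and (14),

$$e_{k+1}\le(1+C\Delta)e_k+C\Delta(\Delta+\rho^2\chi_k).$$

Hence the cost of $(\mu_k)$ differs from the objective of the finite problem by $O(\Delta+\rho^2\sigma)$.

We solve all the finite problems, convert their solutions to ordinary controls, and return the one of least cost. By (13), (a) and (b), the error is at most

$$C(\Delta+\sigma\rho^2\Lambda)\le CL^{-(2d+1)+\theta}(\log L)^{s+2}.\tag{16}$$

*Running time.* Process the steps in the chosen order. At each stage, retain the following unknowns:

- those at the left nodes of the cells in $\mathcal S_0$;
- those occurring in the objective;
- those occurring both in a processed requirement and in an unprocessed one.

Store every assignment of the retained unknowns which extends to a solution of the processed requirements, together with one such extension. Each requirement involves boundedly many unknowns and is tested by linear programming.

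An unknown $y_k$ which is not of the first kind occurs only in the requirements for the steps $k-1$ and $k$, and for steps $k+l_j$ having the same label as $k$. So it is of the third kind only if $k$ is an endpoint of the processed set or has the current label. The number of retained unknowns is therefore

$$O(qL^D+\sigma/\rho)=O\big(L^{D+\theta}(\log L)^{s+1}\big).$$

Each has $L^{O(1)}$ possible values. The nodal data consist of $O(\sigma/\rho)$ vectors, each with $L^{O(1)}$ possible values, and there are $L^{O(1)}$ shifts. Thus the total time is

$$\exp O\big(L^{D+\theta}(\log L)^{s+2}\big).$$

Choose $L$ so that the bound (16) is at most $\varepsilon$. If $\theta$ is small enough, the theorem follows. ∎

## 6. A family of hard examples

The exponential time hypothesis (ETH) states that, for some $\delta>0$, satisfiability of 3-CNF formulas in $m$ variables cannot be decided in time $O(2^{\delta m})$. By [10], it implies that formulas with $m$ clauses cannot be decided in time $2^{o(m)}$.

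We use the following consequence of the theorem of Dinur [7]. It is proved in the appendix.

LEMMA 6.1. *Fix $D\ge1$. There are constants $A,C,c$ and a polynomial time algorithm which turns a 3-CNF formula with $m$ clauses into a constraint system with the following properties.*

(i) *The variables are the sites $p\in\{0,\dots,L-1\}^D$, where $L^D\le m(\log m)^{O(1)}$. They take values in $\{1,\dots,A\}$.*

(ii) *Each constraint is a relation between two sites, possibly equal, on a common coordinate line. Each site occurs in at most $C$ constraints.*

(iii) *If the formula is satisfiable, so is the system. Otherwise every assignment violates at least $cL^D$ constraints.*

THEOREM 6.1. *Assume ETH and* (Av). *Let the lags be Diophantine of rank $d\ge2$. Suppose that $T\ge h_{s-1}+h_s$, $n\ge s+2$, $r\ge2$, $U=[-1,1]^r$, and that $K$ is sufficiently large. If*

$$\alpha<\frac{d-1}{2d+1},$$

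*then no algorithm solves* (P) *in time $\exp O(\varepsilon^{-\alpha})$. This remains true for a single linear time-invariant system, with only the running cost varying.*

PROOF. Take $g=0$, zero initial data, and the system

$$\dot x_1=u_1(t),\qquad\dot x_2=u_2(t),\qquad\dot x_{2+j}=u_2(t-h_j)\quad(j=1,\dots,s).$$

Any further states are held at zero. All coordinates are 1-Lipschitz, and $x_{2+j}(t)=x_2(t-h_j)$.

Put $D=d-1$, and take a constraint system from Lemma 6.1. The coordinate $x_1$ will store the values of the sites, and $x_2$ will carry them from one site to another.

*Sites and paths.* Choose lags $h_{j_1},\dots,h_{j_D}$ which, together with $h_s$, are rationally independent. Let $t_p\in[0,h_s)$ be $\sum_ip_ih_{j_i}$ reduced modulo $h_s$. For fixed $\theta>0$, these points are at least $\lambda=cL^{-D-\theta}$ apart modulo $h_s$. Since $0$ is one of them, $t_p\le h_s-\lambda$.

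Let $p'$ be the successor of $p$ in the direction $i$. Then $t_p+h_{j_i}$ equals either $t_{p'}$ or $t_{p'}+h_s$. In the second case we regard $t_{p'}+h_s$ as an auxiliary point belonging to $p'$. All the points so obtained lie in $[0,T-\lambda]$ and are at least $\lambda$ apart.

Each constraint now has a simple path joining the points $t_p$ of its two sites. Consecutive points of the path differ by a lag, and the path uses only points belonging to sites on its coordinate line.

Each line carries $O(L)$ constraints. So we can give each constraint a number $i\in\{1,\dots,i_0\}$, with $i_0\le CL$, in such a way that constraints with the same number lie on distinct parallel lines. Their paths are then disjoint.

Choose a rational $\eta\ge cL^{-d-\theta}$ such that $\tau_0=(A+2)\eta$ satisfies $(i_0+1)\tau_0\le\lambda$.

*The running cost.* A *test* consists of a closed interval or point $I$, a pair of state coordinates, and a relation $\mathcal R\subset\{1,\dots,A\}^2$. Let $\mathcal E$ be the equality relation on $\{1,\dots,A\}$. We use three kinds of test.

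1. For each site $p$, test $(x_1,x_1)$ against $\mathcal E$ on $[t_p+\tau_0,\,t_p+i_0\tau_0]$.
2. For a constraint with number $i$ and relation $\mathcal R$ between $p$ and $p'$, test $(x_2,x_1)$ against $\mathcal E$ at $t_p+i\tau_0$, and against $\mathcal R$ at $t_{p'}+i\tau_0$.
3. For each edge $\{t-h_j,t\}$ of the path of that constraint, test $(x_2,x_{2+j})$ against $\mathcal E$ at $t+i\tau_0$.

Fix a piecewise polynomial $C^2$ function $\zeta:R^2\to[0,1]$ with rational coefficients and breakpoints, such that $\zeta(0)=1$ and $\zeta(z)=0$ for $|z|_\infty\ge\frac18$. A test of the pair $(x_k,x_l)$ contributes to $f_0^0(t,x)$ the term

$$\eta^2\Big(1-\frac{\operatorname{dist}(t,I)}\eta\Big)_+\Big(1-\sum_{z\in\mathcal R}\zeta\big((x_k,x_l)/\eta-z\big)\Big).$$

We put $f_0^j=0$ for $j\ge1$. Every term is nonnegative, and at most three are nonzero at any time. Hence (Aii) holds with a constant independent of $L$. The data can be evaluated in time polynomial in $m$ and in the number of binary places.

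*Satisfiable systems.* Take a satisfying assignment. Within distance $\eta$ of the test interval of a site, let $x_1$ be $\eta$ times the value of that site. For each point $t$ on the path of a constraint with number $i$, let $x_2$ be $\eta$ times the value of its first site, within distance $\eta$ of $t+i\tau_0$.

For each of the two coordinates, these windows are at least $A\eta$ from one another and from the time $0$. So linear interpolation between them gives an admissible trajectory. Its cost is zero.

*Unsatisfiable systems.* Take any admissible control. Say that a test *fails* if, at some time in $I$, the point $(x_k,x_l)/\eta$ has maximum-norm distance at least $\frac14$ from $\mathcal R$. This distance then stays at least $\frac18$ for a time $\eta/8$ on either side. So a failed test contributes at least $\eta^3/5$ to $J$.

If the test of a site does not fail, the integer nearest to $x_1/\eta$ is constant on its interval, by continuity. Give the site this value, and give the remaining sites arbitrary values.

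Suppose that no test belonging to a given constraint, or to its two sites, fails. Then the integer nearest to $x_2/\eta$ is the same at all the times $t+i\tau_0$ along its path, and it equals the value of the first site. Hence the constraint is satisfied.

Each failed test accounts for boundedly many constraints. By Lemma 6.1, therefore,

$$J\ge cL^D\eta^3\ge cL^{-(2d+1)-3\theta}.$$

Let $\varepsilon$ be a rational number between one eighth and one quarter of the last bound. We can decide the formula by solving (P) and evaluating the cost of the returned control to within $\varepsilon$.

If $\alpha<D/(2d+1)$ and $\theta$ is small, an algorithm of the stated speed does this in time $\exp O(L^{D(1-\theta')})$ for some $\theta'>0$. Since $L^D\le m(\log m)^{O(1)}$, this time is $2^{o(m)}$, contrary to ETH. ∎

REMARK 6.1. The examples also satisfy all the assumptions of [21]. As $d\to\infty$, the exponent $(d-1)/(2d+1)$ tends to $1/2$. So, under ETH, the exponent in Theorem 4.2 is the least one that is valid for all systems of lags. We have not determined the exact exponent for individual lags which are not Diophantine.

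## Appendix

**Proof of Lemma 3.1.** Let $x$ be the trajectory of $\mu=\mu^*+w$, and put $\tilde x=x-x^*$. Let $\psi$ be the adjoint in $Z^*$, and write

$$H^*(t,x,v)=\sum_j\langle f^j(t,x,v),\psi(t+h_j)\rangle .$$

As in the proof of Theorem 3.1 of [21], integration of $\frac d{dt}\langle\psi,\tilde x\rangle$ gives

$$J(\mu)-J^*=-\int_0^T\Big(H^*(t,x,\mu)-H^*(t,x^*,\mu^*)-\langle H_x^*(t,x^*,\mu^*),\tilde x\rangle\Big)dt+O(|\tilde x(T)|^2).$$

Let $b_0$ be the last block of $m[w]$. Expanding $H^*(t,x,\mu)$ about $x^*$, we get

$$J(\mu)-J^*=E(w)+\int_0^T\langle b_0,\tilde x\rangle\,dt+O\big(\|\tilde x\|_{L_2}^2+|\tilde x(T)|^2\big).\tag{A1}$$

Write $\tilde x(t)=\sum_jY^j(t-h_j)+R(t)$. Let $\mathbf 1$ be the indicator of the given set of measure $\sigma$. By (3), $R(0)=0$ and

$$|\dot R(t)|\le C\sum_j\big(|\tilde x(t-h_j)|+\rho\mathbf 1(t-h_j)\big),$$

where $\tilde x=0$ at negative times.

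Put $\mathcal N^2=\|M\|^2+\rho^2\sigma$. By Gronwall's inequality, $\sup|R|$ and $\|\dot R\|_{L_2}$ are $O(\mathcal N)$. This proves the assertion about the trajectory. It also shows that the remainder in (A1) is $O(\mathcal N^2)$.

Replacing $b_0$ by $b$ in (A1) costs at most $C\rho\sigma^{1/2}\|\tilde x\|_{L_2}=O(\mathcal N^2)$. Finally,

$$\int_0^T\langle b,\tilde x\rangle\,dt=Q(m)+\langle\beta(T),R(T)\rangle-\int_0^T\langle\beta,\dot R\rangle\,dt=Q(m)+O(\mathcal N^2).$$

This proves (4). ∎

**Proof of Lemma 3.2.** Let $F$ be the symmetric matrix with

$$a^TFa=-\mathcal A(a)-\sum_k\nu_k|S_k(a)|^2 .$$

We first apply the argument of [14]. Let $X$ be positive semidefinite with diagonal entries at most $1$. Write $X=WW^T$, with $W^TFW$ diagonal. For every vector of signs $\epsilon$, the vector $a=W\epsilon$ satisfies $a^TFa=\operatorname{tr}FX$. By Hoeffding's inequality, some choice of signs has $|a|_\infty^2\le2\log4p$. Hence $\operatorname{tr}FX\le2\Gamma\log4p$.

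By semidefinite programming duality, there are $q_k\ge0$ with $\sum q_k\le2\Gamma\log4p$ such that

$$\sum_kq_ka_k^2+\mathcal A(a)+\sum_k\nu_k|S_k(a)|^2\ge0\qquad\text{for all }a\in R^p .\tag{A2}$$

For $0\le k\le p$, define

$$V_k(x)=\inf\Big\{\sum_{i>k}\big(q_ia_i^2+a_i\langle z_i,\Omega x_{i-1}\rangle+2\nu_i|x_i|^2\big)+|x_p|^2\Big\},$$

where $x_k=x$ and $x_i=x_{i-1}+a_iz_i$, and the infimum is over all real $a_{k+1},\dots,a_p$. Taking these to be zero gives $V_k(x)\le C|x|^2$.

For a lower bound, put $a_1=\dots=a_k=0$, so that $x_i=x+S_i(a)$. Then

$$\sum_{i>k}a_i\langle z_i,\Omega x_{i-1}\rangle=\mathcal A(a)+\langle S_p,\Omega x\rangle,\qquad2|x_i|^2\ge|S_i|^2-2|x|^2 .$$

By (A2), the expression in braces is at least

$$\tfrac12|S_p|^2-|\Omega||S_p||x|-C|x|^2\ge-C|x|^2 .$$

A finite partial infimum of a quadratic form is a quadratic form. So $V_k(x)=x^TP_kx$, with $P_k$ symmetric and $|P_k|\le C$.

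Put

$$\tilde P_k=P_k+2\nu_kI,\qquad R_k=\tilde P_k-P_{k-1},\qquad\zeta_k=(2\tilde P_k-\Omega)z_k .$$

Since $\Omega$ is skew-symmetric, $z_k^T\tilde P_kz_k=\frac12\langle z_k,\zeta_k\rangle$. The principle of optimality gives, for all $x$ and all real $t$,

$$x^TR_kx+t\langle x,\zeta_k\rangle+t^2\big(q_k+\tfrac12\langle z_k,\zeta_k\rangle\big)\ge0 .\tag{A3}$$

Thus $R_k$ is positive semidefinite. Its trace $e_k$ satisfies $\sum e_k\le C$, because the sum telescopes.

The discriminant of (A3) gives $|\zeta_k|^2\le4e_kq_k+2e_k\varrho|\zeta_k|$. Hence $|\zeta_k|\le2(e_kq_k)^{1/2}+2e_k\varrho$, and by Cauchy's inequality

$$\sum_k|\zeta_k|\le C\big((\Gamma\log4p)^{1/2}+\varrho\big).\tag{A4}$$

Finally, for the given $a$ and $S_k=S_k(a)$, direct expansion shows that

$$a_k\langle z_k,\Omega S_{k-1}\rangle=\big\langle a_kS_{k-1}+\tfrac12a_k^2z_k,\ \zeta_k\big\rangle-\big(V_k(S_k)-V_{k-1}(S_{k-1})\big)-2\nu_k|S_k|^2+S_{k-1}^TR_kS_{k-1}.$$

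Summing over $k$, we obtain $|\mathcal A(a)|\le\frac32\varrho\sum|\zeta_k|+C\varrho^2$. The lemma follows from (A4). ∎

**Proof of Lemma 3.3.** Suppose that each cell is linked to at most $C_3$ cells, and put $\delta=1/(4C_3)$. For each ordered pair of linked cells, let

$$\kappa(I,I')=\sup\big\{|B(w,w')|-\delta(E(w)+E(w'))\big\},$$

where $w$ and $w'$ are balanced and supported in $I$ and $I'$, respectively. This number is finite and nonnegative. Put $\kappa(I)=\sum_{I'}\kappa(I,I')$.

Variations supported in cells which are not linked have $B=0$. So the required inequality follows by splitting $w$ and $w'$ into their restrictions to the cells.

To bound the sum, choose a nearly maximizing pair of variations for each linked pair of cells. Divide the linked pairs into boundedly many classes with two properties. Within a class, no cell of one pair is linked to a cell of another pair. Also, the chosen values of $B$ have the same sign throughout the class.

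Let $w$ and $w'$ be the sums of the chosen variations in one class. They are balanced variations, and $|B(w,w')|$ is the sum of the individual absolute values. Put $E=E(w)+E(w')$. By Theorem 3.1, the sum of $\kappa(I,I')$ over the class exceeds

$$C\rho(\Lambda E)^{1/2}+C\rho^2\Lambda-\delta E$$

by at most an arbitrarily small amount. This expression is at most $C\rho^2\Lambda$ for every $E\ge0$. ∎

**Proof of Lemma 6.1.** We use the quasi-linear PCP theorem of [7, Section 8], together with the degree reduction of the same paper, in the following form. In polynomial time, a formula with $m$ clauses can be turned into a system of binary constraints on $m'\le m(\log m)^{O(1)}$ variables, with bounded alphabet and bounded degree. This system is satisfiable if the formula is. Otherwise every assignment violates at least $cm'$ constraints.

Place the variables at distinct sites, with $L=\lceil m'^{1/D}\rceil$. Divide the constraints into boundedly many classes, so that no two constraints in a class share a variable. For each class, choose a permutation $\pi$ of the sites which takes the first site of each constraint to its second site.

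The permutation $\pi$ is a product of $2D-1$ permutations, each of which changes only one coordinate (compare [2]). To see this, write a site as $p=(p_1,p')$. Form the bipartite multigraph which has an edge from $p'$ to $\pi(p)'$ for each $p$. It is $L$-regular, so by König's theorem it has a proper edge colouring $c(p)\in\{0,\dots,L-1\}$, computable in polynomial time. Now make the moves

$$p\mapsto(c(p),p')\mapsto(c(p),\pi(p)')\mapsto\pi(p).$$

The first and last moves change only the first coordinate. The middle move is a permutation within each layer, and we decompose it by induction on $D$.

For each constraint, place a copy of its first variable at every intermediate site of this route. Replace the constraint by equalities along the route, followed by the original relation on the last link.

Since every partial product is a permutation, each site receives boundedly many copies. Merge the variables at a site into a single variable with a larger, but still bounded, alphabet. Then (i) and (ii) hold, and satisfiability is preserved. Every violated original constraint forces a violated link on its own route, which proves (iii). ∎
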